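# Covolatility Without Cross Products: Recovering a Volatility Matrix Factor Model From Its Diagonal

Claude

*Autonomous unpublished manuscript*

Estimators of large volatility matrices combine the intraday prices of different assets and must therefore deal with nonsynchronized trading. We ask whether the daily movements of the covariances can instead be recovered from the individual daily variances. In the matrix factor model of Tao, Wang, Yao, and Zou (2011) they can, up to one sign per asset, provided that the factor volatility matrix moves in all directions and no nonzero quartic form vanishes at all the loadings. When the idiosyncratic variances have common factors of their own, an analogous condition still identifies the loadings, and we describe exactly what remains unidentified. For a fixed number of pervasive factors we give an estimator based on a short sequence of eigenanalyses. Among all estimators that use the panel of estimated variances, it attains the minimax rate in the maximum norm, both for independent Gaussian errors and for arbitrarily dependent errors under a moment bound. If the loadings are bounded away from zero and daily returns are conditionally Gaussian, a number of days logarithmic in the number of assets determines the signs.

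KEY WORDS: Eigenanalysis; Identification; Idiosyncratic volatility; Matrix factor model; Minimax rate; Nonsynchronized trading.

## 1. INTRODUCTION

The daily variance of an asset can be estimated from its own trades. A daily covariance is harder, because two assets rarely trade at the same instant. The remedies include overlapping intervals (Hayashi and Yoshida 2005), previous ticks (Wang and Zou 2010), spectral statistics (Bibinger et al. 2014), and matrix completion (Kong, Liu, and Wu 2025). All of them need the intraday records of the different assets on a common clock.

Tao et al. (2011) proposed that the daily integrated volatility matrices of $p$ assets have the form $A\Sigma_f(\ell)A^T+\Sigma_0$, in which only the $r\times r$ matrix $\Sigma_f(\ell)$ depends on the day $\ell$. They estimate all $p^2$ entries on each of $L$ days, threshold them, and extract $A$ from the between-day variance of the resulting matrices. Later work improved the entrywise rate to $n^{-1/4}$ for $n$ noisy observations per day (Tao, Wang, and Chen 2013), enriched the dynamics (Shen, Yao, and Li 2020), and allowed pervasive factors (Kim and Fan 2019). Each of these procedures starts from estimated covariances. This article asks whether the model makes them unnecessary: *do the diagonal entries determine how the off-diagonal entries move?*

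Panels of realized variances have often been factor analyzed; see Ghysels (2014), Herskovic et al. (2016), and Ding et al. (2025). Such an analysis determines the variance factors only up to an invertible linear transformation, which is not enough to produce a covariance. Brandt and Diebold (2006) obtain covariances from variances, but they need a traded combination of each pair, such as a cross exchange rate. We observe only the assets themselves, and we know of no earlier treatment of this question.

The answer rests on the following observation. If $a_i^T$ is the $i$th row of $A$, the variance of asset $i$ loads on the entries of $\Sigma_f(\ell)$ through the rank-one matrix $a_ia_i^T$. The principal component loadings of the variance panel therefore lie on a curved cone, whose shape reveals the unknown linear transformation. For $r=2$ the panel has three principal components, and the loadings lie on a quadratic cone in $\mathbb R^3$. The loading of the *covariance* of two assets lies on the line where their two tangent planes to the cone meet.

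We establish four results. Theorem 1 describes what the variances identify, in a model that also allows common factors in the idiosyncratic variances. These factors appear as flat directions of the cone, so they can be told apart from systematic ones. Theorem 2 bounds the error of an explicit estimator, with constants free of $p$ and $L$. Theorem 3 shows that its rates are minimax for the variance panel. Theorem 4 recovers the signs from daily returns.

In particular, suppose the univariate estimators have errors of order $e_n$ in the $\beta$th moment, the factors are pervasive, and the loadings are bounded away from zero. Under our nondegeneracy conditions the covariance movements are then estimated uniformly at the rate $e_n(p+L)^{1/\beta}$. The uniform bound of Tao et al. (2011, Lemma A.5) for directly estimated covariances is $e_n(p^2L)^{1/\beta}$.

Several tools are borrowed. Fitting polynomial relations by eigenanalysis is familiar from Vidal, Ma, and Sastry (2005). Parametrizing a variety through its Lie algebra follows de Graaf et al. (2006). Obtaining a Jordan product from the symmetries of a cone, and coordinates from its Peirce decomposition, is classical (Faraut and Korányi 1994). Our factorization problem is a relative of positive semidefinite factorization, for which Lahat et al. (2021) give alternating algorithms.

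Section 2 presents the model and the estimator, and Section 3 states the theory. Section 4 works through an exact example, and Section 5 concludes. The Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Volatility Model and Observed Data

Let the log prices of $p$ assets follow an Itô process, and let $\Sigma_x(\ell)$ be its integrated volatility matrix on day $\ell=1,\ldots,L$. We assume that
$$\Sigma_x(\ell)=A\Sigma_f(\ell)A^T+\Sigma_0+\operatorname{diag}\{b_i^Th(\ell)+\zeta_i(\ell):1\le i\le p\},\tag{1}$$
where $A$ is $p\times r$ with rows $a_i^T$ and $r\ge2$. The vector $h(\ell)\in\mathbb R^k$ is centered over the $L$ days and contains $k\ge0$ common factors of the idiosyncratic variances. The $\zeta_i(\ell)$ are asset-specific fluctuations. Nothing on the right side is observed. The model of Tao et al. (2011) is the case $k=0$, $\zeta=0$.

Regress $\Sigma_f(\ell)$ on a constant and $h(\ell)$:
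$$\Sigma_f(\ell)=\bar\Sigma_f+\sum_{t=1}^kh_t(\ell)\Psi_t+F(\ell),\qquad \sum_\ell F(\ell)=0,\quad\sum_\ell h_t(\ell)F(\ell)=0.\tag{2}$$
Our target is
$$D(\ell)=AF(\ell)A^T .$$
For $i\ne j$, the series $D_{ij}(\ell)$ is the residual of the covariance $\Sigma_x(\ell)[i,j]$ after regression on a constant and $h(\ell)$. If $k=0$ and $\zeta=0$, then $D(\ell)=\Sigma_x(\ell)-\bar\Sigma_x$, and $\bar{\mathcal S}_x=L^{-1}\sum_\ell D(\ell)^2$ is the matrix analyzed by Tao et al. (2011).

The data are estimates $\hat v_i(\ell)$ of the variances $\Sigma_x(\ell)[i,i]$. Let $\mathbb S$ be the space of symmetric $r\times r$ matrices with inner product $\operatorname{tr}(XY)$. Put
$$N=r(r+1)/2,\qquad m=N+k,\qquad \mathbb H=\mathbb S\times\mathbb R^k .$$
With $g_i=b_i+(a_i^T\Psi_ta_i)_{t\le k}$, we have
$$\hat v_i(\ell)=\alpha_i+\langle x_i,z(\ell)\rangle+\xi_i(\ell),\qquad x_i=(a_ia_i^T,g_i),\quad z(\ell)=(F(\ell),h(\ell)).\tag{3}$$
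Here $\alpha_i$ does not depend on $\ell$, and $\xi_i(\ell)$ is the sum of $\zeta_i(\ell)$ and the estimation error.

### 2.2 Quadratic Relations Among the Loadings

Let $\mathcal Q$ be the space of symmetric bilinear forms $Q$ on $\mathbb H$ such that $Q(x,x)=0$ for all $x=(aa^T,g)$ with $a\in\mathbb R^r$, $g\in\mathbb R^k$. It contains the $2\times2$ minors of the matrix component. By Lemma A.1 its dimension is
$$\nu=r^2(r^2-1)/12,$$
and the common kernel of its members is $\{0\}\times\mathbb R^k$. Thus $\mathcal Q$ locates the idiosyncratic directions.

The same lemma shows that the linear vector fields on $\mathbb S$ tangent to the cone $\{aa^T\}$ are exactly
$$Z_M:X\mapsto MX+XM^T,\qquad M\in\mathbb R^{r\times r}.$$
Those with symmetric $M$ give the product $(XY+YX)/2$, and this product determines matrix coordinates up to rotation. The estimator performs these operations on the data.

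### 2.3 Estimation by Eigenanalysis

Let $y(\ell)\in\mathbb R^p$ contain the $\hat v_i(\ell)$, centered over days, and put $\hat\Gamma=L^{-1}\sum_\ell y(\ell)y(\ell)^T$. Spaces of matrices carry the Frobenius inner product.

*Step 1 (principal components).* Let the columns of $\hat U$ be the $m$ leading eigenvectors of $\hat\Gamma$, scaled so that $\hat U^T\hat U=pI_m$. Denote its rows by $\hat u_i^T$, and put $\hat z(\ell)=p^{-1}\hat U^Ty(\ell)$.

*Step 2 (quadratic relations).* On symmetric $m\times m$ matrices consider the quadratic form
$$Q\mapsto p^{-1}\sum_i(\hat u_i^TQ\hat u_i)^2 .\tag{4}$$
Let $\hat Q_1,\ldots,\hat Q_\nu$ be orthonormal eigenvectors for its $\nu$ smallest eigenvalues.

*Step 3 (idiosyncratic factors).* Let $\hat P$ and $\hat H$ contain orthonormal eigenvectors of $\sum_t\hat Q_t^2$ for its $N$ largest and $k$ smallest eigenvalues, respectively. Let $\hat z^\perp(\ell)$ be the residual from regressing $\hat z(\ell)$ on $\hat H^T\hat z(\ell)$ over the days. Put
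$$\tilde u_i=\hat P^T\hat u_i,\qquad\tilde Q_t=\hat P^T\hat Q_t\hat P,\qquad\tilde z(\ell)=\hat P^T\hat z^\perp(\ell).$$

*Step 4 (product).* On $N\times N$ matrices consider the quadratic form
$$Z\mapsto p^{-1}\sum_i\sum_t(\tilde u_i^T\tilde Q_tZ\tilde u_i)^2 .\tag{5}$$
Let $\hat{\mathcal G}$ be the span of the eigenvectors for its $r^2$ smallest eigenvalues, and let $\bar u=p^{-1}\sum_i\tilde u_i$. For $u\in\mathbb R^N$ define
$$T_u=\arg\max\{\operatorname{tr}(Z^2):Z\in\hat{\mathcal G},\ Z\bar u=u\}.\tag{6}$$
This requires only the solution of a linear system, and $T_u$ is linear in $u$. Put
$$u\circ w=\frac{T_uw+T_wu}2,\qquad\tau(u)=\frac{2\operatorname{tr}T_u}{r+1},\qquad B(u,w)=\tau(u\circ w).$$

*Step 5 (coordinates).* Let $i_*$ maximize $|\tilde u_i|$, and put $f_{11}=\tilde u_{i_*}/\tau(\tilde u_{i_*})$. Diagonalize the form $(u,w)\mapsto B(f_{11},u\circ w)$ relative to $B$. Let $f_{12},\ldots,f_{1r}$ be $B$-orthogonal eigenvectors for its second through $r$th largest eigenvalues, with $B(f_{1j},f_{1j})=1/2$. For $j,l\ge2$ set $f_{j1}=f_{1j}$ and
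$$f_{jl}=4f_{1j}\circ f_{1l}-1(j=l)f_{11}.\tag{7}$$
Let $\hat a_i\hat a_i^T$ be a Frobenius-nearest matrix of that form to $(B(\tilde u_i,f_{jl}))_{j,l\le r}$. The estimators are
$$\hat F(\ell)=(f_{jl}^T\tilde z(\ell))_{j,l\le r},\qquad\hat D_{ij}(\ell)=\hat a_i^T\hat F(\ell)\hat a_j.\tag{8}$$

If a step is not well defined, we set $\hat D=0$. After Step 1, every eigenproblem has a size depending only on $r$ and $k$.

### 2.4 Signs From Daily Returns

Reversing the sign of one log price changes no variance, so the signs must come from another source. Given daily returns $R_i(\ell)$, put $\hat s_1=1$ and
$$\hat s_j=\operatorname{sign}\sum_\ell R_1(\ell)R_j(\ell)\hat D_{1j}(\ell),\qquad j\ge2.\tag{9}$$
The signed estimator of $D_{ij}(\ell)$ is $\hat s_i\hat s_j\hat D_{ij}(\ell)$.

## 3. ASYMPTOTIC THEORY

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The integers $r\ge2$ and $k\ge0$ are fixed. For a constant $K\ge1$ we use the following conditions.

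(A1) $|x_i|\le K$ for all $i$.

(A2) The eigenvalues of $L^{-1}\sum_\ell z(\ell)\otimes z(\ell)$, as an operator on $\mathbb H$, lie in $[1/K,K]$.

(A3) Every symmetric bilinear form $Q$ on $\mathbb H$ satisfies $p^{-1}\sum_iQ(x_i,x_i)^2\ge K^{-1}\operatorname{dist}(Q,\mathcal Q)^2$.

The positive constants $c$ and $C$ depend only on $r,k,K$ and may change from line to line.

*Remark 1.* The conditions hold for some $K$ exactly when the $z(\ell)$ span $\mathbb H$ and the only forms vanishing at every $x_i$ are those in $\mathcal Q$. For $k=0$, the latter says that no nonzero quartic form vanishes at every $a_i$. For $k=0$ and $r=2$, it says that five of the loadings are pairwise linearly independent. In general it holds for almost all loadings once $p\ge m(m+1)/2-\nu$, because each generic new asset removes one extra relation.

If the $(a_i,g_i)$ are independent draws from a density with bounded support, the law of large numbers gives (A1) and (A3), for a fixed $K$, with probability tending to one. A fixed $K$ with growing $p$ describes pervasive factors, whereas Tao et al. (2011) assume sparse loadings. In Theorem 1 the value of $K$ is immaterial, so sparse loadings are allowed there.

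**Theorem 1.** Suppose (A1)–(A3) hold for some $K$. Let a second model, with $r'\ge r$ and $r'(r'+1)/2+k'\le m$, produce the same centered variances:
$$a_i'^TF'(\ell)a_i'+g_i'^Th'(\ell)=a_i^TF(\ell)a_i+g_i^Th(\ell)\quad\text{for all }i,\ell.\tag{10}$$
Then $r'=r$ and $k'=k$. Moreover, there are signs $s_i\in\{-1,1\}$, invertible matrices $M$ and $J$, and $\Xi_1,\ldots,\Xi_k\in\mathbb S$ such that
$$a_i'=s_iMa_i,\qquad h'(\ell)=Jh(\ell),\qquad M^TF'(\ell)M=F(\ell)+\sum_th_t(\ell)\Xi_t.\tag{11}$$
Conversely, every choice in (11) satisfies (10) for suitable $g_i'$. If $F'$ is orthogonal to $h'$ as in (2), then $D'_{ij}(\ell)=s_is_jD_{ij}(\ell)$ for all $i,j,\ell$.

*Remark 2.* For $k=0$ and $\zeta=0$, the variances thus determine every day-to-day change of every covariance up to the signs, and they determine the eigenvalues of $\bar{\mathcal S}_x$ exactly. For $k>0$, the part of the covariances that is linear in $h$ is also lost, which explains our choice of target. The off-diagonal entries of $\Sigma_0$ never enter the variances.

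It matters that the factor covariances move. If every $F(\ell)$ is diagonal, the variances involve $A$ only through its squared entries. When these are positive, any linear mixing of the columns of squares that is close to the identity fits equally well.

To measure the errors in (3), let $\Gamma_{ij}=L^{-1}\sum_\ell\langle x_i,z(\ell)\rangle\langle x_j,z(\ell)\rangle$, and define
$$\epsilon=\max_i\frac1p\sum_j|\hat\Gamma_{ij}-\Gamma_{ij}|,\qquad
\gamma=\max_\ell\Big\{\Big|\frac1p\sum_i\xi_i(\ell)x_i\Big|+\frac\epsilon p\sum_i|\xi_i(\ell)|\Big\}.$$
Put $\delta_i=\min(\epsilon/|a_i|,\sqrt\epsilon)$. A ratio with denominator zero is read as infinite. The next result is deterministic.

**Theorem 2.** Suppose (A1)–(A3) hold and $\epsilon+\gamma\le c$. Then Steps 1–5 are well defined. There are signs $s_i$ and a matrix $M$ with $|M|+|M^{-1}|\le C$ such that, for all $i,j,\ell$,
$$|\hat a_i-s_iMa_i|\le C\delta_i,$$
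$$|\hat F(\ell)-M^{-T}F(\ell)M^{-1}|\le C(\epsilon+\gamma)(1+|z(\ell)|),$$
$$|\hat D_{ij}(\ell)-s_is_jD_{ij}(\ell)|\le C(\gamma+\delta_i+\delta_j)(1+|z(\ell)|).$$

*Remark 3.* The proof shows that $\hat\Gamma/p$ has $m$ eigenvalues above $c$, the others being at most $\epsilon$. It also shows that (4) has $\nu$ eigenvalues at most $C\epsilon$, the others being above $c$. Any cutoff between $C\epsilon$ and $c$ therefore recovers $m$ and $\nu$, and hence $r$ and $k$.

We now turn to optimality. For $0\le\rho\le1$, let $\Theta(\rho)$ be the set of parameters in (2)–(3) that satisfy (A1)–(A3), $\max_\ell|z(\ell)|\le K$, and $\min_i|a_i|\ge\rho$. The loss of an estimator $\tilde D$ is
$$\mathcal L(\tilde D)=\min_{s\in\{-1,1\}^p}\ \max_{i\ne j,\ \ell}|\tilde D_{ij}(\ell)-s_is_jD_{ij}(\ell)|.$$
We consider two classes of errors.

(E1) The $\xi_i(\ell)$ have any joint law with $E|\xi_i(\ell)|^\beta\le\eta^\beta$, for a fixed $\beta\ge2$. In this case put $\epsilon_0=\eta p^{1/\beta}$ and $\gamma_0=\eta L^{1/\beta}$.

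(E2) The $\xi_i(\ell)$ are independent $N(0,\eta^2)$, with $\eta\le1$, $\log p\le L$, and $\log L\le p$. In this case put $\epsilon_0=\eta\sqrt{\log p/L}$ and $\gamma_0=\eta\sqrt{\log L/p}$.

**Theorem 3.** In either class let $p,L\to\infty$ and $\epsilon_0+\gamma_0\to0$, where $\eta>0$ and $\rho$ may vary. Define
$$\psi=\gamma_0+\min(\epsilon_0/\rho,\sqrt{\epsilon_0}).$$

(a) The estimator (8) satisfies $\mathcal L(\hat D)=O_P(\psi)$, uniformly over $\Theta(\rho)$ and the error class.

(b) If $K$ exceeds a constant depending only on $r$ and $k$, then
$$\liminf\ \inf_{\tilde D}\ \sup\ P\{\mathcal L(\tilde D)\ge c\psi\}\ge1/2.$$
The infimum is over all estimators based on $\{\hat v_i(\ell)\}$, and the supremum is over $\Theta(\rho)$ and the error class.

*Remark 4.* The estimator uses none of $\eta$, $\beta$, $\rho$, or the error class. Under (E2) it is consistent for fixed $\eta$, so the individual variances need not be estimated consistently. The square root in $\psi$ is the cost of assets with small loadings, whose covariances are linear in $a_i$ while their variances are quadratic in it.

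For high-frequency data with $n$ observations per asset and day, assume that
$$\max_{i,\ell}E|\hat v_i(\ell)-\Sigma_x(\ell)[i,i]|^\beta=O(e_n^\beta)\quad\text{for some }\beta\ge2.\tag{12}$$
Under moment and sampling conditions, and with microstructure noise, (12) holds with $e_n=n^{-1/6}$ for the estimator of Wang and Zou (2010). It holds with $e_n=n^{-1/4}$ for the multiscale estimator of Tao, Wang, and Chen (2013).

**Corollary 1.** Let $\zeta=0$, assume (12), and let $\psi_n=e_n(p+L)^{1/\beta}\to0$. The volatilities may be random. Suppose (A1)–(A3) and $\min_i|a_i|\ge1/K$ hold with probability tending to one. Then, for a diagonal sign matrix $S=\operatorname{diag}(s_i)$,
$$\max_{i,j,\ell}\frac{|\hat D_{ij}(\ell)-s_is_jD_{ij}(\ell)|}{1+|z(\ell)|}=O_P(\psi_n).$$
If $k=0$, the $r$ nonzero eigenvalues of $\bar{\mathcal S}_x$ are of order $p^2$, and
$$p^{-2}\Big\|L^{-1}\sum_\ell\hat D(\ell)^2-S\bar{\mathcal S}_xS\Big\|_2=O_P(\psi_n).$$

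Condition (12) concerns one asset at a time. It places no restriction on how the trading times, clocks, or microstructure noises of different assets are related.

**Theorem 4.** Suppose the parameters lie in $\Theta(1/K)$ and $\Sigma_x(\ell)[i,i]\le K$ for all $i,\ell$. Given the volatilities, let the daily return vectors be independent $N(0,\Sigma_x(\ell))$. Then the following holds outside an event of probability at most $Cpe^{-cL}$: if
$$\max_{j\ne1,\ \ell}|\hat D_{1j}(\ell)-s_1s_jD_{1j}(\ell)|\le c,$$
then $\hat s_i\hat s_j=s_is_j$ for all $i,j$.

*Remark 5.* The assumption on returns holds when the drift is zero and the volatility is independent of the driving Brownian motion. The returns need not be independent of $\hat D$. Once $L$ exceeds a large multiple of $\log p$, the signed estimator inherits the preceding bounds with no additional error term.

## 4. NUMERICAL EXAMPLE

This example has $r=2$, $k=0$, and no errors, and it can be checked by hand. The table gives the centered variances of five assets on four days.

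| Asset | Day 1 | Day 2 | Day 3 | Day 4 |
|---|---|---|---|---|
| 1 | 1 | 0 | −1 | 0 |
| 2 | 0 | 1 | −1 | 0 |
| 3 | 3 | 3 | −2 | −4 |
| 4 | −1 | −1 | −2 | 4 |
| 5 | 5 | 8 | −5 | −8 |

Let $u^{(i)}$ contain the first three entries of row $i$. Up to scale, the only quadratic form that vanishes at these five points is
$$Q(u,u)=4u_3^2-4(u_1-u_2)^2-(u_1+u_2+u_3)^2.$$
Let $w$ contain the first three values of $D_{12}$. An asset with loading $a_1+ta_2$ would have the row $u^{(1)}+2tw+t^2u^{(2)}$, so $Q$ must vanish at this point for every $t$. Hence
$$Q(u^{(1)},w)=Q(u^{(2)},w)=0,\qquad Q(w,w)=-\tfrac12Q(u^{(1)},u^{(2)})=-4.$$
The solutions are $w=\pm(1,1,0)$, which gives $D_{12}=\pm(1,1,0,-2)$. The table was indeed generated from the loadings $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, $(1,2)$ with $F_{12}=(1,1,0,-2)$.

Without the fifth asset, (A3) fails and so does identification. The first four rows are reproduced exactly by the loadings $(1,0)$, $(0,1)$, $\sqrt{2/5}\,(1,2)$, $\sqrt{2/5}\,(2,-1)$, with the same $F_{11}$ and $F_{22}$ and with $F_{12}=(13/8,7/8,0,-5/2)$.

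## 5. CONCLUSIONS

In a nondegenerate matrix factor model, the variances carry the movements of the covariances up to signs, and eigenanalysis extracts them at the minimax rate. The model also makes a prediction that can be examined without synchronizing any data. If two factors with freely moving covariance drive a market, as in the Shanghai fit of Tao et al. (2011), its variance panel should have three principal components whose loadings lie on a quadratic cone.

The results have limits. The lower bounds concern the variance panel and do not apply to estimators that use the full tick record. We have not studied how the constants grow with $r$ and $k$, nor assessed the estimator on simulated or market data. For $r\ge3$ we do not claim that the number of assets in Remark 1 is minimal. That question is related to the interpolation of Veronese varieties (Landesman and Patel 2016; Shang 2024).

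## APPENDIX: PROOFS OF THEOREMS

We first prove four lemmas. Lemma A.1 collects classical algebraic facts; for results of the type in part (c), see Lim (1979).

**Lemma A.1.** Let $r\ge2$.

(a) The forms in $\mathcal Q$ depend only on the $\mathbb S$ components. Their common kernel is $\{0\}\times\mathbb R^k$, and $\dim\mathcal Q=\nu$.

(b) A linear map $Z$ on $\mathbb S$ satisfies $Q(aa^T,Z(aa^T))=0$ for all $a$ and all $Q\in\mathcal Q$ if and only if $Z=Z_M$ for some $M$. The map $M\mapsto Z_M$ is injective.

(c) If $\Phi$ is a linear bijection of $\mathbb S$ and $\operatorname{rank}\Phi(aa^T)\le1$ for all $a$, then $\Phi(X)=\pm MXM^T$ with $M$ invertible.

(d) $\operatorname{tr}Z_M=(r+1)\operatorname{tr}M$ and $\operatorname{tr}(Z_M^2)=(r+2)\operatorname{tr}(M^2)+(\operatorname{tr}M)^2$.

*Proof.* (a) In the identity $Q(x,x)=0$ for $x=(aa^T,g)$, the terms of each degree in $g$ vanish separately. Since the matrices $aa^T$ span $\mathbb S$, the form does not involve $g$. Every quartic monomial in $a$ is a product of two entries of $aa^T$. Therefore
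$$\dim\mathcal Q=\binom{N+1}2-\binom{r+3}4=\nu.$$

Define $Q_{a,w}\in\mathcal Q$ by $Q_{a,w}(X,X)=(a^TXa)(w^TXw)-(a^TXw)^2$. Polarization gives
$$Q_{a,w}(aa^T,Y)=\tfrac12|a|^4\,w^TYw\qquad\text{if }a^Tw=0.\tag{A.1}$$
Every $w$ is orthogonal to some $a\ne0$. Hence a matrix $Y$ in the common kernel has $w^TYw=0$ for all $w$, and $Y=0$.

(b) Suppose $Z$ has the stated property. By (A.1), the polynomial $w^TZ(aa^T)w$ vanishes on the real zeros of $a^Tw$. The polynomial $a^Tw$ is irreducible and has nonsingular real zeros, so these zeros are Zariski dense in its complex zero set. It therefore divides $w^TZ(aa^T)w$. The quotient is bilinear in $(a,w)$, say $2w^TMa$. Thus $Z(aa^T)=Z_M(aa^T)$ for all $a$, and $Z=Z_M$.

For the converse, differentiate $Q(X_t,X_t)=0$ at $t=0$, where $X_t=(a+tMa)(a+tMa)^T$. If $Z_M=0$, then $(a^Tw)(w^TMa)$ vanishes identically, so $M=0$.

(c) The entries $q_{jl}(a)$, $j\le l$, of $\Phi(aa^T)$ are linearly independent quadratic forms, and $q_{11}q_{jl}=q_{1j}q_{1l}$. If $q_{11}$ were squarefree, then $q_{11}q_{22}=q_{12}^2$ would force it to divide $q_{12}$, contradicting independence. After replacing $\Phi$ by $-\Phi$ if necessary, we therefore have $q_{11}=\lambda_1^2$ for a real linear form $\lambda_1$. From $\lambda_1^2q_{jj}=q_{1j}^2$ we get $q_{1j}=\lambda_1\lambda_j$ with $\lambda_j$ linear. Hence $q_{jl}=\lambda_j\lambda_l$. Take the $\lambda_j$ as the rows of $M$, which is invertible because $\Phi$ is.

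(d) If $M$ has eigenvalues $\mu_1,\ldots,\mu_r$, then $Z_M$ has eigenvalues $\mu_j+\mu_l$, $j\le l$. Summing these and their squares gives the formulas. ∎

**Lemma A.2.** Under (A1) and (A3), the eigenvalues of $p^{-1}\sum_ix_i\otimes x_i$ and of $p^{-1}A^TA$ lie in $[c,C]$. Every quartic form $q$ on $\mathbb R^r$ satisfies $p^{-1}\sum_iq(a_i)^2\ge c|q|^2$, where $|q|$ is the Euclidean norm of its coefficients.

*Proof.* The upper bounds follow from (A1). For a unit vector $\phi\in\mathbb H$, the form $\phi\otimes\phi$ is not in $\mathcal Q$, because the points $(aa^T,g)$ span $\mathbb H$. By compactness its distance from $\mathcal Q$ is at least $c$. Thus (A3) gives
$$c\le p^{-1}\sum_i\langle\phi,x_i\rangle^4\le K^2p^{-1}\sum_i\langle\phi,x_i\rangle^2.$$
Taking $\phi=(ww^T,0)$ with $|w|=1$, and using $(w^Ta_i)^4\le K(w^Ta_i)^2$, gives the bound for $A^TA$. Finally, write $q(a)=Q(aa^T,aa^T)$. The linear map $Q\mapsto q$ vanishes on $\mathcal Q$, so $|q|\le C\operatorname{dist}(Q,\mathcal Q)$, and (A3) applies. ∎

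In the next two lemmas we identify $\mathbb H$ isometrically with $\mathbb R^m$. The notation $O(t)$ denotes a quantity of norm at most $Ct$, uniformly in $i$ and $\ell$. The first lemma is a rowwise eigenvector bound of the kind studied by Fan, Wang, and Zhong (2018).

**Lemma A.3.** Under the conditions of Theorem 2, there is a matrix $G$ with $|G|+|G^{-1}|\le C$ such that
$$\hat u_i=Gx_i+O(\epsilon),\qquad\hat z(\ell)=G^{-T}z(\ell)+O(\epsilon|z(\ell)|+\gamma).$$

*Proof.* Let $\mathbf X$ have rows $x_i^T$, and put $\Omega=L^{-1}\sum_\ell z(\ell)z(\ell)^T$. Then $\Gamma=\mathbf X\Omega\mathbf X^T$. By (A2) and Lemma A.2, $\Gamma/p$ has rank $m$, and its nonzero eigenvalues are at least $c$.

The symmetric matrix $\mathcal E=(\hat\Gamma-\Gamma)/p$ has maximal absolute row sum $\epsilon$, so $\|\mathcal E\|_2\le\epsilon$. Let $\hat\Lambda$ be the diagonal matrix of the $m$ leading eigenvalues of $\hat\Gamma/p$. Weyl's inequality gives $|\hat\Lambda^{-1}|\le C$. The eigenvector equation reads
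$$\hat U=\mathbf XG^T+\mathcal E\hat U\hat\Lambda^{-1},\qquad G^T=\Omega\,(p^{-1}\mathbf X^T\hat U)\,\hat\Lambda^{-1},$$
and $|G|\le C$. It follows that $\max_i|\hat u_i|\le C+C\epsilon\max_i|\hat u_i|$. For small $\epsilon$ the $\hat u_i$ are therefore bounded, and $\hat u_i=Gx_i+O(\epsilon)$. Consequently
$$I_m=G(p^{-1}\mathbf X^T\mathbf X)G^T+O(\epsilon),$$
which gives $|G^{-1}|\le C$.

Let $\tilde\xi_i(\ell)$ be the errors centered over days. Then
$$\hat z(\ell)=p^{-1}\sum_i\hat u_ix_i^Tz(\ell)+p^{-1}\sum_i\hat u_i\tilde\xi_i(\ell).$$
Substituting $x_i=G^{-1}\hat u_i+O(\epsilon)$ shows that the first term is $G^{-T}z(\ell)+O(\epsilon|z(\ell)|)$. Substituting $\hat u_i=Gx_i+O(\epsilon)$ shows that the second is $O(\gamma)$, since centering at most doubles the maximum that defines $\gamma$. ∎

We shall use two standard facts about symmetric matrices of fixed size.

(F1) Suppose a group of consecutive eigenvalues is at distance at least $c$ from the others. After a sufficiently small perturbation of size $O(\epsilon)$, every orthonormal basis of the corresponding perturbed eigenspace is within $O(\epsilon)$ of an orthonormal basis of the original one. This is the Davis–Kahan theorem (Yu, Wang, and Samworth 2015, Theorem 2).

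(F2) A continuous family of positive semidefinite matrices of constant rank, indexed by a compact set, has its nonzero eigenvalues bounded away from zero. Our index sets have the form $\{G:|G|+|G^{-1}|\le C\}$.

**Lemma A.4.** Under the conditions of Theorem 2, there is a linear bijection $G_0:\mathbb S\to\mathbb R^N$ with $|G_0|+|G_0^{-1}|\le C$ such that
$$\tilde u_i=G_0(a_ia_i^T)+O(\epsilon),\qquad\tilde Q_t=Q_t^0+O(\epsilon),$$
$$(G_0X)^T\tilde z(\ell)=\operatorname{tr}\{XF(\ell)\}+O\{(\epsilon+\gamma)(1+|z(\ell)|)|X|\},\qquad X\in\mathbb S.\tag{A.2}$$
Here $Q_1^0,\ldots,Q_\nu^0$ is an orthonormal basis of the forms that vanish on $\{G_0(aa^T):a\in\mathbb R^r\}$.

*Proof.* Replacing $\hat u_i$ by $Gx_i$ changes the form (4) by $O(\epsilon)$. By (A3), the resulting form has kernel $\mathcal Q_G=\{Q:G^TQG\in\mathcal Q\}$ and is at least $c\operatorname{dist}(Q,\mathcal Q_G)^2$. By (F1), $\hat Q_t=Q_t+O(\epsilon)$ for an orthonormal basis $(Q_t)$ of $\mathcal Q_G$.

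The matrix $\sum_tQ_t^2$ does not depend on the choice of this basis and is continuous in $G$. By Lemma A.1(a), its kernel is $G(\{0\}\times\mathbb R^k)$. Facts (F2) and (F1) give $(\hat P,\hat H)=(P,H)+O(\epsilon)$, where $(P,H)$ is orthogonal and the columns of $H$ span this kernel.

Define $G_0X=P^TG(X,0)$. Then $P^TG(X,g)=G_0X$ for every $g$, and
$$|G_0X|=\min_g|G(X,g)|\ge c|X|.$$
Since $Q_tH=0$, the matrices $Q_t^0=P^TQ_tP$ form the required orthonormal basis. This proves the first two assertions.

Write $H=G\binom0{J}$. The $k\times k$ matrix $J$ and its inverse are bounded, and $H^TG^{-T}z(\ell)=J^Th(\ell)$. By (2), the residual from regressing $G^{-T}z(\ell)$ on $J^Th(\ell)$ is $G^{-T}(F(\ell),0)$. By (A2), the regressors have a second moment matrix bounded below.

By Lemma A.3, the responses and regressors used in Step 3 differ from these by $O(\epsilon|z(\ell)|+\gamma)$, and hence by $O(\epsilon+\gamma)$ in root mean square. The regression coefficients thus differ by $O(\epsilon+\gamma)$, and
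$$\hat z^\perp(\ell)=G^{-T}(F(\ell),0)+O\{(\epsilon+\gamma)(1+|z(\ell)|)\}.$$
The leading term is orthogonal to the columns of $H$, so it is fixed by $PP^T$. Its inner product with $G(X,0)$ is $\operatorname{tr}\{XF(\ell)\}$. This gives (A.2). ∎

### Proof of Theorem 1

By (A2) and Lemma A.2, the $p\times L$ array in (10) has rank $m$. Both sides are therefore factorizations of minimal inner dimension, and $r'(r'+1)/2+k'=m$. So there is a linear bijection $\Phi:\mathbb H\to\mathbb H'$ with $x_i'=\Phi x_i$ and $z(\ell)=\Phi^*z'(\ell)$, where primes refer to the second model and $*$ denotes the adjoint.

For $Q'\in\mathcal Q'$, the form $Q'(\Phi\,\cdot,\Phi\,\cdot)$ vanishes at every $x_i$. By (A3) it belongs to $\mathcal Q$. Lemma A.1(a) and the surjectivity of $\Phi$ show that $\Phi$ maps $\{0\}\times\mathbb R^k$ into the common kernel $\{0\}\times\mathbb R^{k'}$ of $\mathcal Q'$. Thus $k\le k'$. Together with $r'\ge r$, this forces $r'=r$ and $k'=k$. Consequently
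$$\Phi(X,g)=(\Phi_1X,\ \Phi_2X+\Phi_3g),$$
with $\Phi_1$ and $\Phi_3$ invertible.

Taking $Q'$ to be each $2\times2$ minor shows that $\Phi_1(aa^T)$ has rank at most one for every $a$. By Lemma A.1(c), $\Phi_1X=\pm MXM^T$. The sign is positive, because $\Phi_1(a_ia_i^T)=a_i'a_i'^T$ and some $a_i$ is nonzero. Hence $a_i'=s_iMa_i$. The identity $z=\Phi^*z'$ becomes
$$F=M^TF'M+\Phi_2^*h',\qquad h=\Phi_3^Th',$$
which proves (11).

For the converse take $g_i'=J^{-T}\{g_i-(a_i^T\Xi_ta_i)_{t\le k}\}$. Finally, if $F'$ is orthogonal to $h'$, then $\sum_th_t\Xi_t$ is orthogonal to $h$. By (A2) every $\Xi_t$ is then zero, and $D'_{ij}=s_is_jD_{ij}$. ∎

### Proof of Theorem 2

Let $M_0=(A^TA/p)^{-1/2}$, and replace $a_i$ and $F(\ell)$ by $M_0a_i$ and $M_0^{-1}F(\ell)M_0^{-1}$. This changes neither the data nor $D$. By Lemma A.2 it changes $K$, $\gamma$, $|a_i|$, and $|z(\ell)|$ by bounded factors. We may thus assume that $A^TA=pI_r$. Lemma A.4 then gives $\bar u=G_0I_r+O(\epsilon)$.

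*The space $\hat{\mathcal G}$.* Define the quartic forms
$$q_{t,Z}(a)=G_0(aa^T)^TQ_t^0Z\,G_0(aa^T).$$
The form (5) is within $O(\epsilon)$ of the form $Z\mapsto p^{-1}\sum_{i,t}q_{t,Z}(a_i)^2$. By Lemma A.2 and (A1), the latter lies between two constant multiples of $\sum_t|q_{t,Z}|^2$. This last form depends only on $G_0$, and does so continuously. By Lemma A.1(b), its kernel is the $r^2$-dimensional space
$$\mathcal G=\{G_0Z_MG_0^{-1}:M\in\mathbb R^{r\times r}\}.$$
By (F2) and (F1), $\hat{\mathcal G}$ and $\mathcal G$ have orthonormal bases within $O(\epsilon)$ of each other.

*The product.* Consider (6) with $\mathcal G$ and $G_0I_r$ in place of $\hat{\mathcal G}$ and $\bar u$, and with $u=G_0X$. The constraint is $M+M^T=X$, so $M=X/2+W$ with $W$ skew-symmetric. By Lemma A.1(d), the objective equals
$$(r+2)\big(|X|^2/4-|W|^2\big)+(\operatorname{tr}X)^2/4.$$
Its unique maximizer is $W=0$.

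The constraint map has a right inverse of norm at most $C$, and on its kernel the objective is at most $-c|Z|^2$. The Lagrange system therefore has an inverse of norm at most $C$. These properties persist under perturbations of size $O(\epsilon)$ when $\epsilon$ is small. Thus (6) is well defined, and
$$T_{G_0X}=G_0Z_{X/2}G_0^{-1}+O(\epsilon|X|).$$
Using Lemma A.1(d) again, we obtain for bounded $X,Y$
$$G_0X\circ G_0Y=G_0\Big(\frac{XY+YX}2\Big)+O(\epsilon),\tag{A.3}$$
$$\tau(G_0X)=\operatorname{tr}X+O(\epsilon),\qquad B(G_0X,G_0Y)=\operatorname{tr}(XY)+O(\epsilon).\tag{A.4}$$
In particular, $B$ is positive definite.

*The coordinates.* Since $|\tilde u_{i_*}|\ge|\bar u|\ge c$, we have $|a_{i_*}|\ge c$. With $o_1=a_{i_*}/|a_{i_*}|$, it follows that $f_{11}=G_0(o_1o_1^T)+O(\epsilon)$.

Transport the eigenproblem of Step 5 to $\mathbb S$ by $G_0$. Up to $O(\epsilon)$, it is the eigenproblem of the form $o_1^TXYo_1$ relative to $\operatorname{tr}(XY)$. This has the simple eigenvalue $1$, the eigenvalue $1/2$ on
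$$\{o_1w^T+wo_1^T:w\perp o_1\},$$
and the eigenvalue $0$ on the remaining directions. The transported matrix of $B$ is $I+O(\epsilon)$. Conjugating by its inverse square root reduces the perturbed problem to a symmetric one, to which (F1) applies.

Hence $o_1$ extends to an orthogonal matrix $V=(o_1,\ldots,o_r)$ such that
$$f_{1j}=G_0E_{1j}+O(\epsilon),\qquad\text{where } E_{jl}=(o_jo_l^T+o_lo_j^T)/2.$$
For $j,l\ge2$ we have $2(E_{1j}E_{1l}+E_{1l}E_{1j})=E_{jl}+1(j=l)E_{11}$. By (7) and (A.3), $f_{jl}=G_0E_{jl}+O(\epsilon)$ for all $j,l$.

Now (A.2) gives
$$\hat F(\ell)=V^TF(\ell)V+O\{(\epsilon+\gamma)(1+|z(\ell)|)\}.$$
By (A.4), the matrix $(B(\tilde u_i,f_{jl}))$ is within $O(\epsilon)$ of $w_iw_i^T$, where $w_i=V^Ta_i$. The definition of $\hat a_i$ and the triangle inequality yield $|\hat a_i\hat a_i^T-w_iw_i^T|\le C\epsilon$.

For any vectors $a$ and $w$, the matrix $aa^T-ww^T$ is the symmetric part of $(a-w)(a+w)^T$. Therefore
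$$|a-w|\,|a+w|\le\sqrt2\,|aa^T-ww^T|.$$
The larger of the two factors on the left is at least $|w|$, and it is at least the smaller factor. Hence $\min_\pm|\hat a_i\pm w_i|\le C\delta_i$. This proves the first two bounds, with $M=V^TM_0$ in the original coordinates. The third follows from (8), because $|\hat a_i|\le C$ and $\epsilon\le C\delta_i$. ∎

### Proof of Theorem 3

*Upper bound.* Put $\varphi(t)=\min(t/\rho,\sqrt t)$. This function is increasing and concave with $\varphi(0)=0$, and so it is subadditive. Also $t\le\varphi(t)$ for $t\le1$. By Theorem 2, $\mathcal L(\hat D)\le C\{\gamma+\varphi(\epsilon)\}$ whenever $\epsilon+\gamma\le c$.

Under (E1), let $\kappa_i^2=L^{-1}\sum_\ell\xi_i(\ell)^2$. Jensen's inequality gives $E\kappa_i^\beta\le\eta^\beta$, so $\kappa=\max_i\kappa_i=O_P(\epsilon_0)$. By the Cauchy–Schwarz inequality, $\epsilon\le C\kappa+\kappa^2=O_P(\epsilon_0)$. Similarly, $p^{-1}\sum_i|\xi_i(\ell)|$ has $\beta$th moment at most $\eta^\beta$. Its maximum over $\ell$ is $O_P(\gamma_0)$, and so is $\gamma$.

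Under (E2), put $d_i(\ell)=\langle x_i,z(\ell)\rangle$, and let $\bar\xi_i$ be the average of $\xi_i(\ell)$ over days. Then
$$\hat\Gamma_{ij}-\Gamma_{ij}=L^{-1}\sum_\ell\{d_i(\ell)\xi_j(\ell)+d_j(\ell)\xi_i(\ell)+\xi_i(\ell)\xi_j(\ell)\}-\bar\xi_i\bar\xi_j.$$
Apply Gaussian tail bounds, Bernstein's inequality, and a union bound, using $\eta\le1$ and $\log p\le L$. They show that this difference is $\eta^21(i=j)+O_P(\epsilon_0)$, uniformly in $i,j$. Thus $\epsilon=O_P(\epsilon_0+\eta^2/p)$.

Gaussian concentration and $\log L\le p$ give
$$\max_\ell\Big|p^{-1}\sum_i\xi_i(\ell)x_i\Big|=O_P(\gamma_0),\qquad\max_\ell p^{-1}\sum_i|\xi_i(\ell)|=O_P(1).$$
So $\gamma=O_P(\gamma_0+\epsilon_0+\eta^2/p)$. Since $\varphi(\eta^2/p)\le\eta/\sqrt p\le\gamma_0$, part (a) follows in both classes.

*Lower bound.* Fix a unit vector $o\in\mathbb R^r$. Choose a finite list of pairs $(a,g)$ with $1\le|a|\le2$ and $|g|\le1$, starting with $(o,0)$, such that only the forms in $\mathcal Q$ vanish at all the points $(aa^T,g)$. This is possible because the region has nonempty interior and the space of forms is finite-dimensional. Let the first $\lceil p/2\rceil$ assets cycle through this list. Give the remaining $q_1=\lfloor p/2\rfloor$ assets the loadings
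$$g_i=0,\qquad a_i=(\rho^2+\omega_it_1)^{1/2}o,\qquad\omega_i\in\{0,1\}.$$

Choose an orthonormal basis of $\mathbb H$ whose first element is $\phi=(oo^T,0)$ and whose elements each lie in one of the two components of $\mathbb H$. Group the days into consecutive pairs on which $z$ takes opposite values, with $z(L)=0$ if $L$ is odd. Let the first half of the pairs cycle through this basis. Give each of the remaining $q_2\ge L/5$ pairs the values $\pm\omega'_jt_2\phi$, with $\omega'_j\in\{0,1\}$.

Take $t_1=c_0\epsilon_0$ and $t_2=c_0\gamma_0$ for a small absolute constant $c_0$. For large $p,L$ all these parameters lie in $\Theta(\rho)$, once $K$ exceeds a constant depending on $r$ and $k$. Indeed, the fixed assets alone ensure (A3), and the fixed days ensure the lower bound in (A2). Let all $\alpha_i$ equal one large constant. The parameters then arise from positive definite matrices in (1), with $\Sigma_f(\ell)=F(\ell)+2I_r$ and a diagonal $\Sigma_0$.

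We consider two families. In the first, $\omega$ varies and $\omega'=0$. Flipping $\omega_i$ changes one row of the mean of (3), by at most $t_1$ per entry. It changes $|D_{1i}(1)|$ by
$$(\rho^2+t_1)^{1/2}-\rho\ge\varphi(t_1)/3.$$
In the second, $\omega'$ varies and $\omega=0$. One flip changes two columns of the mean, by at most $4t_2$ per entry. On those days it changes $|D_{ij}|$ by $t_2$, where $i\ne j$ are two fixed assets with loading $o$.

Absolute values do not depend on the signs $s_i$. In each family, therefore, an estimator whose loss is less than half the stated separation determines all the bits. It suffices to show that every rule for recovering the bits fails with probability at least $1/2$ for some parameter.

Under (E2), restrict attention to bit vectors with exactly one nonzero entry. In the first family their Kullback–Leibler divergences from the zero vector are at most $Lt_1^2/(2\eta^2)\le c_0^2\log p$. In the second they are at most $16pt_2^2/\eta^2=16c_0^2\log L$. For small $c_0$ these bounds are at most $\frac14\log q_1$ and $\frac14\log q_2$, and Fano's inequality gives the claim.

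Under (E1), let $q$ be the number of bits in the family. For a given bit vector, choose one coordinate uniformly at random, and let $\xi$ be the change in the mean caused by flipping that coordinate. Then $E|\xi_i(\ell)|^\beta$ is at most $t_1^\beta/q_1$ in the first family and $(4t_2)^\beta/q_2$ in the second. Both are at most $\eta^\beta$ for small $c_0$, so this error law belongs to (E1).

Now draw the true bit vector uniformly. The data are a function of the flipped vector. Given the flipped vector, the true one is uniform over its $q$ neighbors. Every rule therefore succeeds with probability at most $1/q$.

The larger of the two separations is at least $c\psi$, which proves (b). ∎

### Proof of Corollary 1

The moment bounds used for (E1) require no independence between the errors and the parameters, and they hold for all $p$ and $L$. They give $\epsilon+\gamma=O_P(\psi_n)$. Since $\delta_i\le K\epsilon$, Theorem 2 proves the first assertion.

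It follows that $\|\hat D(\ell)-SD(\ell)S\|_2\le p(1+|z(\ell)|)O_P(\psi_n)$, uniformly in $\ell$. Also $\|D(\ell)\|_2\le Cp|z(\ell)|$. Expanding the difference of squares and averaging with (A2) gives the last assertion.

For the eigenvalues, normalize so that $A^TA=pI_r$. Then $\bar{\mathcal S}_x=pA\{L^{-1}\sum_\ell F(\ell)^2\}A^T$. The eigenvalues of the matrix in braces lie in $[c,C]$, by (A2) and the inequality $w^TF^2w\ge(w^TFw)^2$ for unit $w$. ∎

### Proof of Theorem 4

Condition on the volatilities, and let $j\ne1$. By (1) and (2), $\Sigma_x(\ell)[1,j]-D_{1j}(\ell)$ is an affine function of $h(\ell)$, and so it is orthogonal over days to $D_{1j}(\ell)$. By (A2),
$$\frac1L\sum_\ell E\{R_1(\ell)R_j(\ell)\}D_{1j}(\ell)=\frac1L\sum_\ell D_{1j}(\ell)^2\ge\frac{|a_1|^2|a_j|^2}{2K}\ge c_1:=\frac1{2K^5}.$$
The products $R_1(\ell)R_j(\ell)$ are independent over days and uniformly subexponential, and the $D_{1j}(\ell)$ are bounded. By Bernstein's inequality and a union bound, outside an event of probability $Cpe^{-cL}$ we have, for all $j\ne1$,
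$$\frac1L\sum_\ell R_1(\ell)R_j(\ell)D_{1j}(\ell)\ge\frac{c_1}2,\qquad\frac1L\sum_\ell|R_1(\ell)R_j(\ell)|\le2K.$$
Suppose in addition that $|\hat D_{1j}(\ell)-s_1s_jD_{1j}(\ell)|\le c_1/(8K)$ for all $j\ne1$ and all $\ell$. Then $s_1s_j$ times the sum in (9) is at least $Lc_1/4>0$. Hence $\hat s_j=s_1s_j$ for all $j$, which proves the theorem. ∎
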